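# Network Width Determines When Objective Weights Recover the Pareto Front in Multi-objective Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed methods for multi-objective multi-agent reinforcement learning (MOMARL) coordinate agents through a common vector of objective weights. Local policies, however, have a nonconvex value set, so some Pareto-optimal policies are suboptimal for every weight vector. We determine the worst-case size of this loss on every network, for every discount factor and every number of objectives. Up to one logarithmic factor, it equals a discounted analogue of treewidth, and so does the duality gap. On bounded-degree networks with $N$ agents, the loss vanishes exactly when the treewidth is $o(N)$, and it is $\mathcal O(1/N)$ exactly when the pathwidth is bounded. On a $d$-dimensional grid with $M$ objectives it is $\tilde\Theta(\min\{(M/N)^{1/d},N^{-1/(d+2)}\})$. The upper bound comes from a distributed algorithm that splices trained policies along network separators. Given a solver for weighted problems, it approaches every point of the Pareto front without shared randomness at execution time. On grids we also supply the solver, and the total number of episodes is independent of $N$.

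## 1 Introduction

Networked control tasks rarely have a single goal. A system of traffic lights, for example, must balance delay, emissions and pedestrian waiting time. The main tool of multi-objective reinforcement learning is to maximize a weighted sum of such objectives. For one agent and a common discount factor, the attainable value set is convex (Altman, 1999), so every Pareto-optimal policy maximizes some weighted sum.

Our starting point is the networked model of Anonymous (n.d.), which combines the multi-gradient actor-critic method of Zhou et al. (2024) with the locality arguments of Qu et al. (2020). Its agents agree on objective weights by consensus and reach an approximately Pareto-stationary policy. That paper names two obstacles on the way to the Pareto front itself: the problem is NP-hard, and fixed weights may miss part of the front.

The first obstacle is already present with one objective. The second is specific to multiple objectives. Chen et al. (2024) showed that product policies destroy strong duality in constrained multi-agent learning. Later distributed methods analyze their error in the presence of a duality gap (Kahe & Kebriaei, 2024), or guarantee feasibility for a random mixture of joint policies (Fan et al., 2026).

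For agents that do not interact, the Shapley–Folkman lemma bounds the gap by $\mathcal O(M/N)$ (Starr, 1969; Aubin & Ekeland, 1976). The closest result with interactions is due to Le & Weber (2026), for static labelings of bounded-degree graphs. If deleting $\varepsilon N$ edges leaves components of size at most $K$, they bound the nonconvexity by $\mathcal O(\varepsilon+K/N)$ in fixed dimension, and by $\mathcal O(\varepsilon+\sqrt{K/N})$ in the Euclidean norm in any dimension. They also give lower bounds on matchings and expanders; see also Borgs et al. (2017). These results do not identify the gap of a given network. In particular, the upper bounds are never below order $N^{-1/2}$ on a connected graph.

We therefore ask: *On a given network, how much of the Pareto front can objective weights miss, and can a distributed algorithm recover the front to that accuracy?* Our contributions are the following.

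1. We define a width $W_M$ from the graph, the discount factor $\gamma$ and $M$. For rewards bounded by one, the worst-case scalarization, duality and convexity gaps all lie between $\gamma^2W_M/1280$ and $\mathcal O(W_M\log(MN))$. Both bounds hold on every connected graph (Theorem 1), and the factor $\log N$ cannot be removed.

2. We give a distributed, model-free reduction from Pareto optimization to weighted optimization that attains the upper bound (Theorem 2). On grids it needs no external solver (Proposition 1).

3. We prove exact treewidth and pathwidth criteria (Theorem 3) and compute the rates on standard networks (Proposition 2). For fixed $M$, the rate on a $d$-dimensional grid is $\Theta(N^{-1/d})$, where the edge-deletion bound gives $\mathcal O(N^{-1/(d+1)})$.

Table 1 collects the main notation.

Table 1: Symbols.

| Symbol | Meaning |
| --- | --- |
| $\boldsymbol J(\pi)$, $V(\boldsymbol\lambda)$ | Value vector of $\pi$; optimal value for weights $\boldsymbol\lambda$ |
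| $\Gamma_{\rm sca},\Gamma_{\rm dual},\Gamma_{\rm cvx}$ | Scalarization, duality and convexity gaps |
| $z=(i,\kappa)$, $w_z$, $\boldsymbol f_z(\pi)$ | A cell, its weight and its value |
| $\sigma(Z)$ | Least weight of a balanced separator of the cell set $Z$ |
| $W_M$ | Width of the network for $M$ objectives |
| $\bar w$, $\bar R$ | $1/(1-\gamma)$ and $R/(1-\gamma)$ |

## 2 THE MOMARL PROBLEM FORMULATION AND PRELIMINARIES

### 2.1 MODEL OF THE MOMARL PROBLEM

There are $N\ge2$ agents, forming the vertex set $\mathcal N$ of a connected graph $\mathcal G$, and $M\ge 2$ objectives. The ball $\mathcal N_i^\kappa$ consists of the agents at distance at most $\kappa$ from $i$. We write $\Delta_M$ for the probability simplex in $\mathbb R^M$.

**State and action**: Agent $i$ has finite state and action spaces $\mathcal S_i$ and $\mathcal A_i$. The initial global state has an arbitrary distribution.

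**State transition probability function**: The next local states are drawn independently from kernels $\mathcal P_i(s_i'\mid s_{\mathcal N_i^1},a_i)$.

**Reward function and discount factor**: In objective $m$, agent $i$ earns $r_i^m(s_i,a_i)\in[-R,R]$. The discount factors satisfy $0<\gamma_m\le\gamma<1$.

**Policy**: The class $\Pi$ consists of all products of stationary local policies $\pi_i(a_i\mid s_i)$. It is the closure of the softmax class.

The objectives and the optimal weighted value are

$$J^m(\pi)=\frac1N\sum_{i=1}^N\sum_{t=0}^\infty\gamma_m^t\,\mathbb E_\pi[r_i^m(s_{i,t},a_{i,t})],\qquad V(\boldsymbol\lambda)=\max_{\pi\in\Pi}\boldsymbol\lambda^\top\boldsymbol J(\pi).\tag{1}$$

The map $\boldsymbol J$ is continuous and $\Pi$ is compact.

**Definition 1** *(Pareto-optimality) A policy $\pi$ is Pareto-optimal if every $\pi'\in\Pi$ with $\boldsymbol J(\pi')\ge\boldsymbol J(\pi)$ coordinatewise has $\boldsymbol J(\pi')=\boldsymbol J(\pi)$.*

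**Definition 2** *(Gaps) For a MOMARL instance, set*

$$\begin{aligned}
\Gamma_{\rm sca}&=\sup_{\pi\text{ Pareto-optimal}}\ \min_{\boldsymbol\lambda\in\Delta_M}\big[V(\boldsymbol\lambda)-\boldsymbol\lambda^\top\boldsymbol J(\pi)\big],\\
\Gamma_{\rm dual}&=\sup_{\boldsymbol b\in\mathbb R^M}\Big\{\min_{\boldsymbol\lambda\in\Delta_M}\big[V(\boldsymbol\lambda)-\boldsymbol\lambda^\top\boldsymbol b\big]-\max_{\pi}\min_m\big[J^m(\pi)-b^m\big]\Big\},\\
\Gamma_{\rm cvx}&=\max_{\boldsymbol y\in\operatorname{conv}\boldsymbol J(\Pi)}\ \min_\pi\|\boldsymbol J(\pi)-\boldsymbol y\|_\infty .
\end{aligned}$$

The first gap measures how suboptimal a Pareto-optimal policy can be under its most favorable weights. The second is the Lagrangian duality gap of meeting targets $\boldsymbol b$. The third measures what the agents could additionally attain by selecting their joint policy with a shared random seed.

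**Lemma 1** *Every instance satisfies $\Gamma_{\rm sca}\le\Gamma_{\rm dual}\le\Gamma_{\rm cvx}$.*

### 2.2 PRELIMINARIES: CELLS AND NETWORK WIDTH

A *cell* is a pair $z=(i,\kappa)$ in $\mathcal Z=\mathcal N\times\{1,\dots,N\}$. Its *ball* is $\mathcal N_i^\kappa$, and its weight is

$$w_z=\frac{\gamma^{\kappa-1}}N\quad(\kappa<N),\qquad w_z=\frac{\gamma^{N-1}}{N(1-\gamma)}\quad(\kappa=N).$$

For $Z\subseteq\mathcal Z$, let $w(Z)$ be its total weight and let its *support* be the union of its balls. Thus $w(\mathcal Z)=\bar w$. With $\kappa(t)=\min\{\max\{t,1\},N\}$, the value of a cell is

$$f_z^m(\pi)=\frac1{Nw_z}\sum_{t:\,\kappa(t)=\kappa}\gamma_m^t\,\mathbb E_\pi[r_i^m(s_{i,t},a_{i,t})].\tag{2}$$

**Lemma 2** *We have $\boldsymbol J(\pi)=\sum_zw_z\boldsymbol f_z(\pi)$ and $\|\boldsymbol f_z(\pi)\|_\infty\le2R$. The value $\boldsymbol f_z(\pi)$ depends only on the local policies in the ball of $z$.*

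A *separation* of $Z$ is a partition $(S,Z',Z'')$ of $Z$, with empty parts allowed, in which $Z'$ and $Z''$ have disjoint supports and each has weight at most $\frac23w(Z)$. Let $\sigma(Z)$ be the least possible $w(S)$. Clearly $\sigma(Z)\le w(Z)$.

**Definition 3** *(Network width) For $M\ge1$ and $W>0$, let*

$$\Phi_M(W)=\max_{Z_1,\dots,Z_M\subseteq\mathcal Z\text{ disjoint}}\ \sum_{k=1}^M\min\Big\{\sigma(Z_k),\frac{w(Z_k)^2}{W}\Big\}.\tag{3}$$

*The width $W_M$ is the unique solution of $\Phi_M(W)=W$.*

The solution exists because $\Phi_M$ is positive, bounded, continuous and nonincreasing. The two terms in (3) correspond to two ways of treating a region. One can cut it, or assign it a single policy at random and incur variance.

**Lemma 3** *(i) If all balls of $Z$ share an agent, then $\sigma(Z)\ge w(Z)/3$.*

*(ii) Let $S\subseteq Z$. If $Z\setminus S$ splits into parts with pairwise disjoint supports, each of weight at most $\frac23w(Z)$, then $\sigma(Z)\le w(S)$.*

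*(iii) We have $W_1=\max_Z\sigma(Z)$ and*

$$\frac{\bar w}{3N}\le W_1\le W_M\le\min\{MW_1,(\bar w^2W_1)^{1/3}\}\le\bar w .$$

Lemmas 1–3 are proved in Appendix A.1.

## 3 DISTRIBUTED SPLICING ALGORITHM FOR MOMARL PROBLEM

Adjusting objective weights produces a list of joint policies whose *average* value is good. We turn this average into one policy by letting different regions of the network follow different members of the list.

As in Anonymous (n.d.), a consensus step computes a network-wide sum exactly, which can be done along a spanning tree. The width and the separations depend only on $(\mathcal G,\gamma,M)$ and are computed offline. We make no claim about the cost of that computation on general graphs.

### 3.1 SPLICING STEP

Let $\pi^1,\dots,\pi^K$ be joint policies. Each agent holds estimates $\hat{\boldsymbol f}_z^k$ of $\boldsymbol f_z(\pi^k)$ for its own cells. For $q\in\Delta_K$, define

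$$\boldsymbol F_Z(q)=\sum_{z\in Z}w_z\sum_{k=1}^Kq_k\hat{\boldsymbol f}_z^k,\qquad L=\Big\lceil2\log_{3/2}\frac{\bar w}{W_M}\Big\rceil .\tag{4}$$

Lemma 3 gives $0\le L\le\lceil2\log_{3/2}(3N)\rceil$.

---

**Algorithm 1:** Policy splicing

---

1. **Require:** Policies $\pi^k$, estimates $\hat{\boldsymbol f}_z^k$ and a mixture $p\in\Delta_K$.
2. **Initialization:** The only *active* set is $\mathcal Z$, with mixture $q_{\mathcal Z}=p$.
3. **Repeat** $L$ times:
   - (a) For each active $Z$ with $\sigma(Z)\le w(Z)^2/W_M$, take an optimal separation $(S,Z',Z'')$ and give all three parts the mixture $q_Z$. *Discard* $S$, and replace $Z$ by the nonempty sets among $Z',Z''$. *Freeze* every other set that was active at the start of the round.
   - (b) Compute the linear maps $\boldsymbol F_Z$ of the active sets by consensus.
   - (c) Replace the active mixtures by the lexicographically first vertex of the polytope
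   $$\Big\{(q'_Z)_{Z\text{ active}}:\ q_Z'\in\Delta_K,\ \sum_Z\boldsymbol F_Z(q'_Z)=\sum_Z\boldsymbol F_Z(q_Z)\Big\}.$$
   - (d) *Fix* each active set whose mixture is a unit vector.
4. Freeze the sets that are still active.
5. For each fixed or frozen $Z$, independently draw and broadcast a label $k_Z\sim q_Z$. Every agent $i$ in the support of $Z$ adopts $\pi_i^{k_Z}$. Each remaining agent $i$ adopts $\pi_i^1$.
6. **Output:** The resulting policy $\hat\pi\in\Pi$.

---

Frozen and fixed sets are no longer active. Step (c) is the vertex argument behind the Shapley–Folkman lemma, and it leaves at most $M$ sets undecided. Only these are cut again, which is the saving over cutting the whole network into small components. Alternating linear algebra with bisection in this way follows the necklace-splitting algorithm of Alon & Graur (2021).

### 3.2 OVERALL DISTRIBUTED ALGORITHM

A trade-off is specified by a reference point $\boldsymbol b\in[-\bar R,\bar R]^M$, which need not be attainable. The goal is to maximize $\min_m[J^m(\pi)-b^m]$. Every Pareto-optimal $\pi^*$ solves this problem for $\boldsymbol b=\boldsymbol J(\pi^*)$. We update the weights multiplicatively, as Syed & Schapire (2007) did for one agent.

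---

**Algorithm 2:** Distributed Pareto optimization

---

1. **Require:** $\boldsymbol b$, positive integers $K,B,H$, and a solver for weighted problems.
2. **Initialization:** $\boldsymbol\lambda_1=\frac1M\mathbf 1$ and $\eta=\bar R^{-1}\sqrt{\ln M/(2K)}$.
3. **For** $k=1,\dots,K$:
   - (a) Obtain $\pi^k$ from the solver with weights $\boldsymbol\lambda_k$.
   - (b) Run $\pi^k$ for $B$ episodes of length $H$. Each agent forms $\hat{\boldsymbol f}^k_z$ from (2), using sample means for $t<H$ and zero for $t\ge H$.
   - (c) Compute $\hat{\boldsymbol J}_k=\sum_zw_z\hat{\boldsymbol f}_z^k$ by consensus.
   - (d) Set $\lambda_{k+1}^m\propto\lambda_k^m\exp(-\eta(\hat J_k^m-b^m))$.
4. **Output:** The policy $\hat\pi$ returned by Algorithm 1 with uniform $p$.

---

Apart from the solver, the algorithm uses $K+L$ consensus steps and one broadcast of labels. The splicing step takes no new samples.

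## 4 PARETO-OPTIMALITY OF ALGORITHM 2 AND A MATCHING LOWER BOUND

The analysis has three steps: (i) we bound the error of splicing (Lemma 4); (ii) we show that this error is unavoidable on every network, up to a logarithm (Theorem 1); (iii) we add the optimization and sampling errors (Theorem 2). Only the last step uses the following assumption.

**Assumption 1** *Given $\boldsymbol\lambda\in\Delta_M$, the solver returns $\pi\in\Pi$ with $\mathbb E[\boldsymbol\lambda^\top\boldsymbol J(\pi)]\ge V(\boldsymbol\lambda)-\varepsilon_0$, conditionally on the past.*

Define the splicing error and the estimation error by

$$\varepsilon_{\rm spl}=RW_M\big(6L+2+\ln(2M)\big),\qquad \varepsilon_{\rm est}=\sum_zw_z\max_k\|\hat{\boldsymbol f}_z^k-\boldsymbol f_z(\pi^k)\|_\infty.\tag{5}$$

**Lemma 4** *If all $\|\hat{\boldsymbol f}_z^k\|_\infty\le2R$, then Algorithm 1 satisfies*

$$\mathbb E\|\boldsymbol J(\hat\pi)-\boldsymbol F_{\mathcal Z}(p)\|_\infty\le\varepsilon_{\rm spl}+\varepsilon_{\rm est}.$$

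See Appendix A.2 for the proof. The expectation is over the labels and lies outside the norm. The bound therefore concerns the single policy that is deployed.

**Theorem 1** *Fix any connected graph $\mathcal G$, any $\gamma\in(0,1)$ and any $M\ge2$.*

*(i) Every instance on $\mathcal G$ satisfies*

$$\Gamma_{\rm sca}\le\Gamma_{\rm dual}\le\Gamma_{\rm cvx}\le\varepsilon_{\rm spl}=\mathcal O\big(RW_M\log(MN)\big),$$

*with an absolute implied constant.*

*(ii) Some instance on $\mathcal G$, with all discount factors equal to $\gamma$, has a Pareto-optimal policy $\pi^*$ such that*

$$V(\boldsymbol\lambda)-\boldsymbol\lambda^\top\boldsymbol J(\pi^*)\ge\frac{\gamma^2RW_M}{1280}\qquad\text{for every }\boldsymbol\lambda\in\Delta_M .$$

The proof is in Appendix A.3. Part (i) uses only Lemma 2, so it applies to any sum of bounded local functions of that form. The instance in (ii) has $\mathcal O(2^MN)$ local states, a deterministic initial state, and rewards determined by the first actions. Its gap therefore persists if agents observe the entire global history, as long as they randomize independently.

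**Theorem 2** *Under Assumption 1, the output of Algorithm 2 satisfies*

$$\begin{aligned}
&\max_\pi\min_m[J^m(\pi)-b^m]-\mathbb E\min_m[J^m(\hat\pi)-b^m]\\
&\qquad\le\underbrace{\varepsilon_{\rm spl}}_{\text{network}}+\underbrace{\varepsilon_0+\bar R\sqrt{\frac{8\ln M}K}}_{\text{optimization}}+\underbrace{\bar R\sqrt{\frac{8\ln(2MK)}B}+2\bar R\gamma^H}_{\text{sampling}} .
\end{aligned}\tag{6}$$

The proof is in Appendix A.4. Taking $\boldsymbol b=\boldsymbol J(\pi^*)$ shows that $\hat\pi$ matches any prescribed Pareto-optimal policy in all objectives at once, up to the error in (6).

On general graphs the weighted problem contains MAX-CUT, so an efficient solver cannot be expected for arbitrarily small $\varepsilon_0$. On the grid $\{1,\dots,n\}^d$, the shifting technique of Hochbaum & Maass (1985) supplies a local one.

**Proposition 1** *On a $d$-dimensional grid, Assumption 1 holds for every $\varepsilon_0>0$ with a model-free solver whose number of episodes, episode length, communication radius and per-agent computation are independent of $N$.*

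The proof is in Appendix A.5. Thus on grids Algorithm 2 reaches any point of the front within $\varepsilon+\varepsilon_{\rm spl}$, using a number of episodes independent of $N$. No exploration assumption is needed. The solver's cost is exponential in a polynomial of $1/\varepsilon$.

## 5 RATES ON SPECIFIC NETWORKS

We now evaluate the bounds analytically. Fix $R$ and $\gamma$, and let $\Gamma^*$ be the supremum, over all instances on $\mathcal G$, of any one of the three gaps. The statements below hold for each choice. We write tw and pw for treewidth and pathwidth.

**Theorem 3** *Fix $M\ge2$, and consider a sequence of connected graphs of bounded degree with $N\to\infty$.*

*(i) $\Gamma^*\to0$ if and only if $\operatorname{tw}(\mathcal G)=o(N)$.*

*(ii) $\Gamma^*=\mathcal O(1/N)$ if and only if $\operatorname{pw}(\mathcal G)=\mathcal O(1)$.*

Part (i) identifies the networks on which weights asymptotically support the whole front. Part (ii) identifies those on which the Shapley–Folkman rate for independent agents survives interaction. The proof is in Appendix A.6.

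**Proposition 2** *The rates in Table 2 hold. Constants may depend on $R,\gamma,d$, on the degree and expansion, and on $M$ when it is fixed. The notation $\tilde\Theta$ hides powers of $\log(MN)$.*

Table 2: Worst-case gaps.

| Network | Objectives | $\Gamma^*$ |
| --- | --- | --- |
| $d$-dimensional grid (a path if $d=1$) | fixed $M$ | $\Theta(N^{-1/d})$ |
| $d$-dimensional grid | any $M\ge2$ | $\tilde\Theta(\min\{(M/N)^{1/d},N^{-1/(d+2)}\})$ |
| Complete binary tree, $\gamma<1/2$ | fixed $M$ | $\Theta(N^{-1}\log N)$ |
| Complete binary tree, $\gamma>1/2$ | fixed $M$ | $\tilde\Theta(N^{-\log_2(1/\gamma)})$ |
| Star or bounded-degree expander | any $M\ge2$ | $\Theta(1)$ |

The proof is in Appendix A.7. On a planar grid, additional objectives enlarge the gap until $M\approx\sqrt N$, after which it stays near $N^{-1/4}$. On binary trees with $\gamma<1/2$ and fixed $M$, the width is $\Theta(1/N)$. The third row therefore shows that the factor $\log N$ in Theorem 1 is necessary.

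## 6 CONCLUSIONS

One width parameter determines, up to a logarithm, how much objective weights can lose on a given network. Splicing attains this accuracy and reduces the search for the Pareto front to weighted problems. The characterization is a worst case over rewards and dynamics, and particular instances can have smaller gaps. We have not determined whether a simple graph parameter describes the gap within a constant factor on all networks.

# A APPENDIX

We repeatedly use a standard maximal inequality. If $X_1,\dots,X_n$ are centered and sub-Gaussian with variance proxy $v$, then

$$\mathbb E\max_j|X_j|\le\sqrt{2v\ln(2n)}.\tag{7}$$

By Hoeffding's lemma, a variable with values in $[-a,a]$ has variance proxy $a^2$ after centering.

## A.1 PROOFS OF LEMMAS 1–3

**Proof of Lemma 1.** If $\pi$ is Pareto-optimal and $\boldsymbol b=\boldsymbol J(\pi)$, then $\max_{\pi'}\min_m[J^m(\pi')-b^m]=0$. This gives the first inequality. The minimax theorem gives

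$$\min_{\boldsymbol\lambda}[V(\boldsymbol\lambda)-\boldsymbol\lambda^\top\boldsymbol b]=\max_{\boldsymbol y\in\operatorname{conv}\boldsymbol J(\Pi)}\min_m[y^m-b^m].$$

Some policy has value within $\Gamma_{\rm cvx}$ of the maximizing $\boldsymbol y$, which gives the second inequality. $\square$

**Proof of Lemma 2.** The identity regroups the terms of (1). By (2), $\|\boldsymbol f_z\|_\infty$ is at most $(1+\gamma)R$ when $\kappa=1$, and at most $\gamma R$ otherwise.

Generate all actions and transitions from independent uniform variables indexed by agent and time. By induction on $t$, the pair $(s_{i,t},a_{i,t})$ is a function of these variables, the initial state and the policies in $\mathcal N_i^t$. Finally, $\mathcal N_i^t\subseteq\mathcal N_i^{\kappa(t)}$. $\square$

**Proof of Lemma 3.** (i) In any separation one of $Z',Z''$ is empty, so $w(S)\ge w(Z)/3$.

(ii) Add parts to $Z'$ in decreasing order of weight until $w(Z')\ge w(Z)/3$ or no part remains. Put the other parts in $Z''$. Both sets have weight at most $\frac23w(Z)$.

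(iii) Since $\sigma(Z)\le w(Z)$, the inequality $\min\{\sigma(Z),w(Z)^2/W\}\le W$ is equivalent to $\sigma(Z)\le W$. Hence $W_1=\max_Z\sigma(Z)\le\bar w$. Applying (i) to the cells of one agent gives $W_1\ge\bar w/(3N)$.

The inequalities $\Phi_1\le\Phi_M\le MW_1$ give $W_1\le W_M\le MW_1$. Bounding each minimum in (3) by the geometric mean gives $W_M\le\bar w\sqrt{W_1/W_M}$, which is the remaining bound. $\square$

## A.2 PROOF OF LEMMA 4

**Proof.** Write $W=W_M$. Every step of the algorithm preserves three properties:

- The active, fixed, frozen and discarded sets partition $\mathcal Z$.
- The active, fixed and frozen sets have pairwise disjoint supports. Hence $\hat\pi$ is well defined.
- The sum of $\boldsymbol F_Z(q_Z)$ over all four kinds of sets equals $\boldsymbol F_{\mathcal Z}(p)$.

Suppose $n$ sets are active in step (c). The polytope is defined by nonnegativity and $n+M$ equations, so a vertex has at most $n+M$ nonzero coordinates. Each mixture has at least one. At most $M$ mixtures therefore fail to be unit vectors, and every round begins with at most $M$ active sets.

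By the rule in step (a) and Definition 3, each round satisfies

$$\sum_{Z\text{ split}}\sigma(Z)+\sum_{Z\text{ frozen}}\frac{w(Z)^2}{W}\le\Phi_M(W)=W.$$

A set frozen in Line 4 has weight at most $(2/3)^L\bar w$. The squared weights of these sets sum to at most $(2/3)^L\bar w^2\le W^2$. Over the whole run, therefore,

$$\sum_{S\text{ discarded}}w(S)\le LW,\qquad\sum_{Z\text{ frozen}}w(Z)^2\le(L+1)W^2.\tag{8}$$

If $z$ belongs to a fixed or frozen set $Z$, Lemma 2 gives $\boldsymbol f_z(\hat\pi)=\boldsymbol f_z(\pi^{k_Z})$. With $e_k$ denoting the $k$-th unit vector, we obtain

$$\begin{aligned}
\boldsymbol J(\hat\pi)-\boldsymbol F_{\mathcal Z}(p)
={}&\sum_{S\text{ discarded}}\Big(\sum_{z\in S}w_z\boldsymbol f_z(\hat\pi)-\boldsymbol F_S(q_S)\Big)\\
&+\sum_{Z\text{ fixed or frozen}}\ \sum_{z\in Z}w_z\big(\boldsymbol f_z(\pi^{k_Z})-\hat{\boldsymbol f}_z^{k_Z}\big)\\
&+\sum_{Z\text{ frozen}}\big(\boldsymbol F_Z(e_{k_Z})-\boldsymbol F_Z(q_Z)\big).
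\end{aligned}$$

The first sum has norm at most $4RLW$, and the second at most $\varepsilon_{\rm est}$. The third has independent centered terms. By (8), each of its coordinates has variance proxy $4R^2(L+1)W^2$. By (7), its expected norm is at most

$$2RW\sqrt{2(L+1)\ln(2M)}\le RW\big(2L+2+\ln(2M)\big).$$

Adding the three bounds proves the lemma. $\square$

## A.3 PROOF OF THEOREM 1

**Proof of (i).** Write a point of the convex hull as $\sum_kp_k\boldsymbol J(\pi^k)$, and apply Lemma 4 with the exact cell values. Some realization of the labels has error at most $\varepsilon_{\rm spl}$. Lemma 1 gives the other inequalities. $\square$

**Proof of (ii).** Write $W=W_M$. Let $n$ be the largest power of two with $2n\le M$, so that $n>M/4$. Take a family attaining $\Phi_M(W)=W$, and keep the $n$ sets $Z_1,\dots,Z_n$ with the largest terms. Then

$$\tau_k:=\min\Big\{\sigma(Z_k),\frac{w(Z_k)^2}{W}\Big\},\qquad\tau:=\sum_{k=1}^n\tau_k\in[W/4,W].$$

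Let $U$ be an $n\times n$ Hadamard matrix. As in discrepancy lower bounds (Spencer, 1985), we use the inequality $\|Uh\|_\infty\ge\|Uh\|_2/\sqrt n=\|h\|_2$.

*Step 1: the instance.* The action space is $\{-1,0,1\}^n$. The local states are a start state and the pairs $(\kappa,x)$ with $0\le\kappa\le N$ and $x\in\{-1,0,1,\bot\}^n$. All agents begin in the start state, from which agent $i$ moves to $(0,a_i)$.

From $(\kappa,x)$, agent $i$ moves to $(\min\{\kappa+1,N\},x')$. Here $x'_k$ is the common $k$-th entry of the states in $\mathcal N_i^1$ if these entries agree, and $\bot$ otherwise. Transitions from unreachable configurations are arbitrary.

Call the $k$-th entry of $a_{j,0}$ the *$k$-th vote* of agent $j$. By induction, at time $t\ge1$ agent $i$ is in state $(\min\{t-1,N\},x)$, where $x_k$ is the unanimous $k$-th vote of $\mathcal N_i^{t-1}$, or $\bot$ if there is none.

Index $2n$ objectives by $(m,\pm)$ for $1\le m\le n$. Any remaining objectives copy $(1,+)$. If $(i,\kappa)\in Z_k$, the reward of agent $i$ in state $(\kappa,x)$ is

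$$r_i^{m,\pm}=\frac R2\cdot\begin{cases}1\pm U_{mk}x_k,&x_k\in\{-1,1\},\\ 1-\dfrac{\tau_k}{20\,w(Z_k)},&x_k=0,\\ 0,&x_k=\bot.\end{cases}$$

All other rewards are zero. The sets $Z_k$ are disjoint and $\tau_k\le w(Z_k)$, so the rewards are well defined and lie in $[0,R]$.

Fix a policy. For $z\in Z_k$, let $P_z(x)$ be the probability that all $k$-th votes in its ball equal $x$. Let $\nu_z$ be the probability that these votes are not unanimous. Put

$$u_k=\sum_{z\in Z_k}w_z\nu_z,\qquad h_k=\sum_{z\in Z_k}w_z\big(P_z(1)-P_z(-1)\big),$$

$$\ell_k=u_k+\sum_{z\in Z_k}\frac{\tau_k\,w_zP_z(0)}{20\,w(Z_k)},\qquad \ell=\sum_k\ell_k,\qquad A=\sum_kw(Z_k).$$

The reward attached to cell $z$ enters (1) with total coefficient $\gamma^2w_z$. Hence

$$J^{m,\pm}=\frac{\gamma^2R}2\big(A-\ell\pm(Uh)_m\big).\tag{9}$$

*Step 2: each set incurs a loss or an imbalance.* We claim that for every policy and every $k$,

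$$\ell_k\ge\frac{3\tau_k}{100}\qquad\text{or}\qquad|h_k|\ge\frac{w(Z_k)}5.\tag{10}$$

If $u_k\ge\sigma(Z_k)/30$, the first alternative holds. Assume $u_k<\sigma(Z_k)/30$. Color each agent by a most likely value of its $k$-th vote. Let $Z^x$ consist of the cells of $Z_k$ whose ball has only color $x$, and let $S$ consist of the other cells of $Z_k$.

If $z\in S$, its ball contains two agents with different colors $x,x'$. Let their vote distributions be $\alpha,\beta$, and let $x''$ be the third symbol. Since $(\alpha_x-\alpha_{x'})(\beta_x-\beta_{x'})\le0$,

$$\alpha_x\beta_x+\alpha_{x'}\beta_{x'}\le\tfrac12(\alpha_x+\alpha_{x'})(\beta_x+\beta_{x'})\le\tfrac12(\alpha_x+\alpha_{x'}).$$

Also $\beta_{x''}\le\frac12$. The two votes are independent, so they agree with probability at most $\frac12$. Thus $\nu_z\ge\frac12$, and $w(S)\le2u_k<\sigma(Z_k)$.

The three sets $Z^x$ have disjoint supports. Suppose each has weight at most $\frac23w(Z_k)$. Then $S$, the heaviest set, and the union of the other two form a separation, contradicting $w(S)<\sigma(Z_k)$. Hence $w(Z^x)>\frac23w(Z_k)$ for some $x$.

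Let $z\in Z^x$, and choose an agent in its ball. Starting from a unanimous vote $y\ne x$, change this agent's vote to $x$. The new outcome is at least as probable. It is not unanimous, because the ball has at least two agents. Different values of $y$ give different outcomes, so $\sum_{y\ne x}P_z(y)\le\nu_z$. Consequently $P_z(x)\ge1-2\nu_z$, and

$$\sum_{z\in Z_k}w_zP_z(x)\ge\tfrac23w(Z_k)-2u_k\ge\tfrac35w(Z_k).$$

If $x=0$, this gives $\ell_k\ge3\tau_k/100$. Otherwise it gives $|h_k|\ge(\frac35-\frac25)w(Z_k)$. This proves (10).

*Step 3: a Pareto-optimal policy that all weights miss.* The policy $\pi^0$ that always votes $0$ has $\ell=\tau/20$ and $h=0$. Let $\pi^*$ maximize the sum of the objectives over the compact set $\{\pi:\boldsymbol J(\pi)\ge\boldsymbol J(\pi^0)\}$. Then $\pi^*$ is Pareto-optimal. By (9), its quantities $\ell$ and $h$ satisfy

$$\ell+\|Uh\|_\infty\le\tau/20.\tag{11}$$

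Let $I=\{k:|h_k|\ge w(Z_k)/5\}$. From (11) and $\tau\le W$,

$$\sum_{k\in I}\tau_k\le\frac{25\|h\|_2^2}W\le\frac{25(\tau/20)^2}W\le\frac\tau{16}.$$

Applying (10) outside $I$ gives $\ell\ge\frac3{100}\cdot\frac{15}{16}\tau=\frac9{320}\tau$. Using (11) again,

$$\ell-\|Uh\|_\infty\ge2\ell-\frac\tau{20}\ge\frac\tau{160}\ge\frac W{640}.$$

Every coordinate of $\boldsymbol J(\pi^*)$ is therefore at most $\frac{\gamma^2R}2(A-W/640)$.

The policies that always vote $1$ and always vote $-1$ have average value $\frac{\gamma^2R}2A$ in every coordinate. Hence $V(\boldsymbol\lambda)\ge\frac{\gamma^2R}2A$ for every $\boldsymbol\lambda\in\Delta_M$, and the claim follows. $\square$

## A.4 PROOF OF THEOREM 2

**Proof.** Conditionally on $\pi^k$ and the past, the error of each sample mean is centered and sub-Gaussian with variance proxy $R^2/B$. It therefore has the same property unconditionally. For each agent and each time $t<H$, apply (7) over the pairs $(k,m)$. Summing with coefficients $\gamma^t/N$ and adding the truncated tail gives

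$$\mathbb E\,\varepsilon_{\rm est}\le\bar R\sqrt{2\ln(2MK)/B}+\bar R\gamma^H.\tag{12}$$

The coordinates of $\hat{\boldsymbol J}_k-\boldsymbol b$ lie in $[-2\bar R,2\bar R]$. Set $\hat{\boldsymbol y}=\frac1K\sum_k\hat{\boldsymbol J}_k$. The regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) gives

$$\min_m[\hat y^m-b^m]\ge\frac1K\sum_k\boldsymbol\lambda_k^\top(\hat{\boldsymbol J}_k-\boldsymbol b)-\bar R\sqrt{8\ln M/K}.$$

We have $\|\hat{\boldsymbol J}_k-\boldsymbol J(\pi^k)\|_\infty\le\varepsilon_{\rm est}$. Assumption 1 and weak duality then give

$$\mathbb E\,\boldsymbol\lambda_k^\top(\hat{\boldsymbol J}_k-\boldsymbol b)\ge\max_\pi\min_m[J^m(\pi)-b^m]-\varepsilon_0-\mathbb E\,\varepsilon_{\rm est}.$$

Finally, the estimates are bounded by $2R$, and $\hat{\boldsymbol y}=\boldsymbol F_{\mathcal Z}(p)$. By Lemma 4, replacing $\hat{\boldsymbol y}$ with $\boldsymbol J(\hat\pi)$ costs at most $\varepsilon_{\rm spl}+\mathbb E\,\varepsilon_{\rm est}$ in expectation. Combining these bounds with (12) proves (6). $\square$

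## A.5 PROOF OF PROPOSITION 1

**Proof.** Cut the grid into boxes by axis-parallel hyperplanes with integer spacing $s$ and uniformly random offsets. For a ball of radius $\kappa$,

$$\Pr[\text{the ball is not contained in one box}]\le2d\kappa/s.\tag{13}$$

Since $\sum_{(i,\kappa)}w_{(i,\kappa)}\kappa\le\bar w^2$, some offsets cut cells of total weight at most $2d\bar w^2/s$. Fix these offsets in advance.

For a box $Q$, let $g_Q$ be the sum of $w_z\boldsymbol\lambda^\top\boldsymbol f_z$ over the cells whose balls lie in $Q$. By Lemma 2, it depends only on the policies in $Q$.

Choose finite sets of local policies that approximate every local policy within total variation $\delta$ in every state. Each box then has at most $K_0$ candidate joint policies, where $K_0$ depends only on $s,d,\delta$ and the largest local state and action spaces.

All boxes try their candidates in parallel, running each for $B_0$ episodes of length $H_0$. Each box keeps the candidate with the largest empirical value of $g_Q$. The choices of other boxes do not affect the expectations of these estimates.

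In units of $\bar R|Q|/N$, the errors in box $Q$ are as follows:

- Truncation changes $g_Q$ by at most $\gamma^{H_0}$.
- Passing to a candidate changes the truncated value by at most $2s^dH_0\delta$, by coupling the first $H_0$ actions of each agent in $Q$.
- The expected largest sampling error is at most $\sqrt{2\ln(2K_0)/B_0}$, by (7).

Each cut cell costs at most $4Rw_z$. The total expected suboptimality is therefore at most

$$\frac{8dR\bar w^2}s+2\bar R\Big(\gamma^{H_0}+s^dH_0\delta+\sqrt{2\ln(2K_0)/B_0}\Big).$$

Choose $s,H_0,\delta,B_0$ in this order to make the bound at most $\varepsilon_0$. None of these choices depends on $N$. $\square$

## A.6 PROOF OF THEOREM 3

We use the following published results.

- **(F1)** For any nonnegative vertex weights, deleting at most $\operatorname{tw}+1$ suitable vertices leaves components that each have at most half the total weight (Robertson & Seymour, 1986).
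- **(F2)** Suppose every subgraph can be split, by deleting at most $a$ vertices, into two nonadjacent parts that each contain at most two thirds of its vertices. Then $\operatorname{tw}\le15a$ (Dvořák & Norin, 2019).
- **(F3)** There is a vertex ordering in which every prefix has at most $\operatorname{pw}$ vertices with a neighbor outside the prefix (Kinnersley, 1992).
- **(F4)** For every $h$, every graph of sufficiently large pathwidth contains a subdivision of the complete binary tree of height $h$ (Robertson & Seymour, 1983).
- **(F5)** Given $n$ finite absolutely continuous measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ intervals contains the fraction $\alpha$ of each measure (Stromquist & Woodall, 1985).

Write $v_\kappa=\max_i|\mathcal N_i^\kappa|$.

**Lemma 5** *Every connected graph satisfies*

$$\frac{\operatorname{tw}}{15N}\le W_1\le\sum_{\kappa\ge1}\gamma^{\kappa-1}\min\Big\{1,\frac{(\operatorname{tw}+1)v_\kappa}N\Big\}.$$

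**Proof.** Let $Y\subseteq\mathcal N$. An optimal separation of $Y\times\{1\}$ splits any subgraph on $Y$ as required in (F2), deleting at most $NW_1$ vertices. This gives the lower bound.

Given $Z$, place the weight of each cell $(i,\kappa)\in Z$ on vertex $i$, and take the set $X$ supplied by (F1). Let $S$ consist of the cells of $Z$ whose balls meet $X$. Every other ball lies in one component of $\mathcal G-X$, so Lemma 3(ii) gives $\sigma(Z)\le w(S)$. At most $\min\{N,|X|v_\kappa\}$ agents have a ball of radius $\kappa$ that meets $X$. Summing their weights gives the upper bound. $\square$

**Lemma 6** *Suppose the agents can be ordered so that at most $c$ edges leave each prefix. Then $v_\kappa\le(2\kappa+1)^c$, and every instance satisfies*

$$\Gamma_{\rm cvx}\le32M^2(M+1)R\,\omega,\qquad\text{where }\ \omega=\frac cN\sum_{\kappa\ge1}\gamma^{\kappa-1}v_\kappa .$$

**Proof.** A ball of radius $\kappa$ has a spanning tree of diameter at most $2\kappa$. Consider any ordered tree with this diameter bound and with at most $c$ edges leaving each prefix. If $c=0$, it is a single vertex.

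Otherwise, delete the edges of the path from its first vertex to its last. This path leaves every nonempty proper prefix. We obtain at most $2\kappa+1$ trees that satisfy the same conditions with $c-1$. Induction proves the first claim.

For the second claim, number the agents in the given order. A ball that meets both a prefix and its complement contains an edge leaving the prefix. The cells split by any one prefix thus have weight at most $\omega$. Also $\omega\ge\bar w/N$.

By Carathéodory's theorem, write a point of the convex hull as $\boldsymbol y=\sum_{k=1}^{M+1}p_k\boldsymbol J(\pi^k)$. Let $\boldsymbol g_i^k$ be the sum of $w_z\boldsymbol f_z(\pi^k)$ over the cells of agent $i$, so that $\|\boldsymbol g_i^k\|_\infty\le2R\omega$. Regard $\boldsymbol g^k$ as a density on $[0,N)$, equal to $\boldsymbol g_i^k$ on $[i-1,i)$. The positive and negative parts of the coordinates define at most $2M(M+1)$ measures.

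Apply (F5) $M$ times, each time to the unassigned part of $[0,N)$ concatenated into one interval. This gives a partition $E_1,\dots,E_{M+1}$ into unions of half-open intervals, with at most $D=4M^2(M+1)$ breakpoints, such that

$$\int_{E_k}\boldsymbol g^k=p_k\boldsymbol J(\pi^k)\qquad\text{for every }k.$$

Let agent $i$ follow $\pi_i^{k(i)}$, where $i-\frac12\in E_{k(i)}$. At most $D$ agent intervals contain a breakpoint, so $\|\sum_i\boldsymbol g_i^{k(i)}-\boldsymbol y\|_\infty\le4DR\omega$.

Consecutive labels change at most $D$ times. Cells whose balls contain different labels therefore have weight at most $D\omega$. By Lemma 2, the value of the resulting policy is within $4DR\omega$ of $\sum_i\boldsymbol g_i^{k(i)}$. The total error is at most $8DR\omega$. $\square$

**Lemma 7** *Let $h$ be a sufficiently large multiple of $10$. If $\mathcal G$ contains a subdivision of the complete binary tree of height $h$, then some instance has $\Gamma_{\rm sca}\ge\gamma^2Rh/(60N)$.*

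**Proof.** From a fixed initial state, each agent chooses a bit, which its state records at time 1. At time 2, each non-root vertex of the subdivided tree records its own bit and its parent's bit. It receives

$$r_i^\pm=\frac R3\Big(-\mathbf 1\{\text{the two bits differ}\}\pm2\cdot\mathbf 1\{i\text{ is a leaf with bit }1\}\Big).$$

The agents then enter an absorbing state. All other rewards are zero, and any further objectives are copies of the first. Thus

$$J^\pm=\frac{\gamma^2R}{3N}(-C\pm2X),$$

where $C$ is the expected number of disagreeing tree edges and $X$ is the expected number of leaves with bit 1.

For $x\in[0,2^h]$, let $c(x)$ be the minimum of $C$ subject to $X=x$. Changing one leaf's probability by $\epsilon$ changes $X$ by $\epsilon$ and $C$ by at most $|\epsilon|$. Hence $c$ is 1-Lipschitz.

A policy attaining $c(x)$ is Pareto-optimal. Indeed, a policy that is at least as good in both objectives, with statistics $(C',X')$, satisfies

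$$C'+2|X'-x|\le c(x)\le C'+|X'-x|.$$

This forces $X'=x$ and $C'=c(x)$. A mixture of the all-zero and all-one policies has statistics $(0,x)$. Therefore $\Gamma_{\rm sca}\ge\gamma^2Rc(x)/(3N)$, and it remains to find $x$ with $c(x)>h/20$.

Suppose $C\le h/20$, and round each bit to a most likely value. An edge whose rounded bits differ disagrees with probability at least $\frac12$. There are thus at most $s=h/10$ such edges. Each leaf's less likely bit has probability at most that of a disagreement with its parent. So the rounded number $X_0$ of leaves with bit 1 satisfies $|X-X_0|\le C$.

The number of leaves below any tree edge is $2^j$ for some $0\le j<h$. Hence $X_0$ equals $0$ or $2^h$, plus at most $s$ terms of the form $\pm2^j$. The number of possible values of $X_0$ is at most

$$2\binom{2h+s}s\le2(21e)^s\le2\cdot2^{0.6h}.$$

For large $h$, some $x\in[0,2^h]$ is farther than $h$ from all these values. That $x$ has $c(x)>h/20$. $\square$

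**Proof of Theorem 3.** (i) If $\Gamma^*\to0$, then Theorem 1(ii) and Lemma 5 give $\operatorname{tw}/N\to0$.

Conversely, suppose $\operatorname{tw}/N\to0$. For each fixed $\kappa$, the degree bound makes $v_\kappa$ bounded. Lemma 5 and dominated convergence give $W_1\to0$. Hence $W_M\le MW_1\to0$, and $\varepsilon_{\rm spl}\to0$ by (4) and (5).

(ii) If the degree and pathwidth are bounded, (F3) gives an ordering with bounded $c$. Lemma 6 then gives $\omega=\mathcal O(1/N)$ and $\Gamma^*=\mathcal O(1/N)$. If the pathwidth is unbounded, (F4) and Lemma 7 show that $N\Gamma^*$ is unbounded. $\square$

## A.7 PROOF OF PROPOSITION 2

**Proof.** *Grids, lower bounds.* Let $N=n^d$, and put

$$q=\big\lfloor\min\{M,N^{2/(d+2)}\}^{1/d}\big\rfloor,\qquad s=\lfloor n/q\rfloor .$$

Choose $q^d\le M$ disjoint cubes of side $s$. Let $Z_k$ consist of the radius-one cells of the agents in the $k$-th cube, so that $w(Z_k)=s^d/N$.

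Every balanced vertex separator of such a cube has $\Omega(s^{d-1})$ vertices, by the grid isoperimetric inequality (Bollobás & Leader, 1991). Thus $\sigma(Z_k)=\Omega(s^{d-1}/N)$. Substituting these sets into $\Phi_M(W_M)=W_M$ gives

$$W_M=\Omega\big(\min\{q/n,\ q^{-d/2}\}\big)=\Omega\big(\min\{(M/N)^{1/d},N^{-1/(d+2)}\}\big).$$

Theorem 1(ii) now gives both grid lower bounds.

*Grids, fixed $M$.* In lexicographic order, at most $dn^{d-1}$ edges leave a prefix. Since $v_\kappa\le(2\kappa+1)^d$, Lemma 6 gives $\Gamma^*=\mathcal O(1/n)$.

*Grids, arbitrary $M$.* Let $\kappa_0=\lceil\ln N/\ln(1/\gamma)\rceil$. The set $T$ of cells of radius greater than $\kappa_0$ has weight at most $\bar w/N$. For nonempty $Z$, take

$$s=\Big\lfloor\Big(\frac{2Nw(Z)}{3\bar w}\Big)^{1/d}\Big\rfloor .$$

If $s\ge1$, the cells contained in a box of side $s$ have weight at most $\frac23w(Z)$. By (13) and Lemma 3(ii),

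$$\sigma(Z)\le w(Z\cap T)+a\,w(Z)^{1-1/d},\qquad\text{with }a=\mathcal O(\kappa_0N^{-1/d}).$$

If $s=0$, the same bound follows from $\sigma(Z)\le w(Z)=\mathcal O(1/N)$.

We sum this bound over a disjoint family in two ways. The first uses Hölder's inequality. The second uses the weighted geometric mean inequality

$$\min\{ax^{1-1/d},\,x^2/W\}\le a^{d/(d+1)}W^{-1/(d+1)}x .$$

Together they give

$$W_M\le\frac{\bar w}N+\min\Big\{aM^{1/d}\bar w^{1-1/d},\ \bar w\,a^{d/(d+1)}W_M^{-1/(d+1)}\Big\}.$$

Thus $W_M=\mathcal O\big(N^{-1}+\min\{aM^{1/d},a^{d/(d+2)}\}\big)$, and Theorem 1(i) gives the stated rate.

*Binary trees.* Here $\operatorname{tw}=1$, $v_\kappa\le3\cdot2^\kappa$, and the height is $h=\log_2N+\mathcal O(1)$.

If $\gamma<1/2$, Lemma 5 gives $W_1=\Theta(1/N)$. Theorem 1(i) and Lemma 7 then give $\Gamma^*=\Theta(N^{-1}\log N)$.

If $\gamma>1/2$, Lemma 5 gives $W_1=\mathcal O(\gamma^h)$. Every ball of radius $h$ contains the root, so Lemma 3(i) gives $W_1\ge\gamma^{h-1}/3$. Since $\gamma^h=\Theta(N^{-\log_2(1/\gamma)})$, Theorem 1 gives the claim.

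*Stars and expanders.* All gaps are at most $2\bar R$. In a star, every radius-one ball contains the center, so $W_1\ge1/3$. Bounded-degree expanders have treewidth $\Theta(N)$, so $W_1=\Omega(1)$ by Lemma 5. Theorem 1(ii) completes both cases. $\square$
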